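# Logarithmic penalty in convex linear-quadratic control: the $\varepsilon\log\varepsilon$ term and the time spent on the constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex linear-quadratic problems with constant matrices, analytic data, and affine control, mixed or state constraints of any order, under a Slater condition and a coercivity condition. Let $\kappa$ be the total time during which the constraints are active. For almost all data whose solution has finitely many arcs, we prove that the logarithmic penalty changes the control, state, costate and multiplier by $\varepsilon|\log\varepsilon|\,\nabla\kappa+O(\varepsilon)$. The gradient is taken with respect to the data, and the remainder is measured in the dual of a $C^N$ space. The logarithmic term is present exactly when the number of active constraints changes along the trajectory. No strengthened Legendre condition, independence of the constraints or transversality of the junctions is assumed. When there may be infinitely many arcs, we obtain the leading term in the sense of distributions over the data. For the initial costate of Fuller's problem we obtain it pointwise.

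**Key-words:** Optimal control, logarithmic penalty, state constraints, singular arcs, chattering, sensitivity.

## 1 Introduction

This paper identifies the leading term of the error caused by the logarithmic penalty. We work with the problem

$$
\begin{cases}
\displaystyle \operatorname*{Min}_{u\in L^\infty} J(u):=\int_0^T\big(\tfrac12 z\cdot Mz+c\cdot z\big)\,dt+\tfrac12 y(T)\cdot M_Ty(T)+e\cdot y(T),\\
\dot y=Ay+Bu+a,\quad y(0)=y^0,\qquad s:=Cy+Du+b\ge0 .
\end{cases}\tag{1}
$$

Here $z=(y,u)\in\mathbb R^{n+m}$ and $s\in\mathbb R^r$. The matrices are constant, $M$ and $M_T$ are symmetric positive semidefinite, and $a,b,c$ are real analytic near $[0,T]$. We call $d=(a,b,c,y^0,e)$ the *data*. Rows of $D$ may vanish, and $M$ may be singular or zero. Throughout we assume:

- **(H1)** $Dv\ge0$ and $M_{uu}v=0$ imply $v=0$.
- **(H2)** Some control gives $s_i\ge\text{const}>0$ for all $i$.

Condition (H1) holds if the cost is strongly convex in $u$, or if the constraints bound $u$. The penalized problem minimizes $J-\varepsilon\int_0^T\sum_i\log s_i\,dt$. We write $V$ and $V_\varepsilon$ for the two optimal values.

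Alvarez, Bonnans and Laurent-Varin [2] computed a term of order $\varepsilon\log\varepsilon$ in a scalar example, and asked for an extension to general convex linear-quadratic problems. For nonnegative controls and a strongly convex cost, Alvarez, Bolte, Bonnans and Silva [1] obtained a first-order expansion and $O(\varepsilon|\log\varepsilon|)$ error estimates. They allow time-dependent matrices and use stronger norms than ours. Bonnans and Silva [5] treated control constrained elliptic problems. Convergence of the penalized solutions is studied in [3, 12] and, with state constraints, in [9, 10]. We know of no published expansion that covers higher-order state constraints or singular arcs.

The optimality system of (1) consists of the state equation, the definition of $s$, and

$$
\begin{gathered}
-\dot p=A^\top p+(Mz+c)_y-C^\top\lambda,\qquad p(T)=M_Ty(T)+e,\\
0=B^\top p+(Mz+c)_u-D^\top\lambda .
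\end{gathered}\tag{2}
$$

A *pair* is a tuple $X=(y,u,p,s,\lambda)$ satisfying these linear equations, with $u$ bounded and $\lambda$ a measure on $[0,T]$. The values $p(0)$ and $p(T)$ are taken outside any atoms at the endpoints. A *solution* is a pair with $s\ge0$, $\lambda\ge0$ and $\int\lambda\cdot s=0$. Since $D^\top\lambda^{\rm sing}=0$, the singular part of $\lambda$ is integrated against $Cy+b$ in place of $s$. The penalized problem has a pair $X_\varepsilon$ with $s_i\lambda_i=\varepsilon$.

Pairs act on data $\gamma=(a,b,c,y^0,e)$ by $\langle\gamma,X\rangle=\langle\gamma,X\rangle_1+\langle\gamma,X\rangle_2$, where

$$
\langle\gamma,X\rangle_1=\int c\cdot z+e\cdot y(T),\qquad
\langle\gamma,X\rangle_2=\int(a\cdot p-b\cdot\lambda)+y^0\cdot p(0).
$$

We call $\gamma$ *pure* if it involves only $(c,e)$ or only $(a,b,y^0)$. Let $\|\cdot\|_{-N}$ be the norm dual to the $C^N$ norm on data. It controls $y(T)$, $p(0)$, and the smooth moments of $y,u,p,\lambda$.

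Given a solution $X_0$, set

$$
\sigma(t):=\#\{i:\ s_{0,i}(t)=0\},\qquad \kappa:=\int_0^T\sigma(t)\,dt .
$$

An *arc* is an open interval on which, for each $i$, either $s_i=0$ or $\lambda_i=0$. A solution has *finitely many arcs* if finitely many of them cover $[0,T]$ up to a finite set.

To define "almost all data", fix any data $d^0$ and any $\eta>0$. Let $\gamma_1,\gamma_2,\dots$ list $\eta$ times the unit vectors of $y^0$ and $e$, and the monomials $\eta t^k/k!$ in each component of $a,b,c$. We take $d=d^0+\sum_j\omega_j\gamma_j$, with the $\omega_j$ independent and uniform on $[-1,1]$.

**Theorem 1.** *Assume (H1). For almost all data satisfying (H2), the following holds. If (1) has a solution $X_0$ with finitely many arcs, then it is the only solution, and there are an integer $N$ and a functional $v$ such that*

$$
\big\|X_\varepsilon-X_0-\varepsilon|\log\varepsilon|\,v\big\|_{-N}=O(\varepsilon),
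\qquad \langle\gamma,v\rangle=\frac{d}{dh}\Big|_{h=0}\kappa(d+h\gamma)
\tag{3}
$$

*for all polynomial data $\gamma$. Moreover, $v=0$ if and only if $\sigma$ is almost everywhere constant.*

Theorem 8 gives the same conclusion for prescribed data under a regularity condition. The next result needs no assumption on the arcs. It uses a nonresonance condition, defined in Section 2, which almost all data satisfy.

**Theorem 2.** *Assume (H1) and (H2), and let $d$ be nonresonant. Then*

$$
V_\varepsilon=V+\kappa\,\varepsilon|\log\varepsilon|+o(\varepsilon\log\varepsilon).\tag{4}
$$

*Let $\gamma^1,\dots,\gamma^J$ be pure analytic data, and let $U$ be the set of $q\in\mathbb R^J$ for which $d+\sum_jq_j\gamma^j$ satisfies (H2). Then, as distributions on $U$,*

$$
\frac{\langle\gamma^j,X_\varepsilon-X_0\rangle}{\varepsilon|\log\varepsilon|}\longrightarrow\frac{\partial\kappa}{\partial q_j}.
$$

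Since $X$ is the gradient of the value with respect to the data, (3) is the formal derivative of (4). This explains why the central path of a strictly complementary finite-dimensional problem has no logarithm: there, $\kappa$ is a locally constant integer. The difficulty is to justify the differentiation at a given point. Convexity alone loses a square root.

Our proof never resolves the boundary layers. A perturbation of the data moves each junction in time, and the effect of such a motion is computed exactly from the conservation law of the Hamiltonian. This use of inner variations is in the spirit of the Noether and Pohozaev identities. One quadratic error term remains, and we estimate it inside the arcs.

## 2 The central path

Constants implicit in $\lesssim$ and $O(\cdot)$ do not depend on $\varepsilon\in(0,\frac12]$.

**Lemma 3.** *The penalized problem has a unique minimizer. With $\lambda_{\varepsilon,i}=\varepsilon/s_{\varepsilon,i}$ it gives a pair $X_\varepsilon$ that is analytic on $[0,T]$. We have $\|u_\varepsilon\|_\infty+\|\lambda_\varepsilon\|_{L^1}\lesssim1$, locally uniformly in the data.*

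**Proof.** First add the constraint $|u|\le K$, with $K$ large. A minimizer exists by weak compactness. By (H1) and homogeneity,
$$|v|\lesssim|M^{1/2}(0,v)|+|(Dv)_-|.$$
Thus feasible controls satisfy $|u|\lesssim1+|y|+|M^{1/2}z|$. By Gronwall's lemma, $J$ is coercive in $L^2$ on the feasible set, so $\|u\|_{L^2}\lesssim1$ independently of $K$.

Differentiating toward the control of (H2), with monotone convergence, gives $\|\lambda\|_{L^1}\lesssim1$. Define $p$ by the first line of (2), so that $\|p\|_\infty\lesssim1$. Let $\varrho$ be the right side of the second line. Then $\int\varrho\cdot(u'-u)\ge0$ for every feasible $u'$ with $|u'|\le K$.

The function $\max_{|v|\le K}\min_i(Cy+Dv+b)_i$ is Lipschitz in $t$ and has an integrable reciprocal. It is therefore at least some $m_0>0$. If $v(t)$ is a measurable maximizer, then
$$\varrho\cdot(v-u)\le C_K-m_0\textstyle\sum_i\lambda_i .$$
For a measurable set $E$, let $\vartheta=1_E+|E|Le^{Lt}$. The control variation $\vartheta(v-u)$ changes the state by at most $C_K|E|e^{Lt}$. It is therefore a feasible direction for a large $L$ independent of $E$. It follows that $\int_E\sum_i\lambda_i\le C_{K,\varepsilon}|E|$. Hence $s$ is bounded away from zero, and $\varrho\cdot(v-u)\ge0$ a.e. for all $|v|\le K$.

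By Hoffman's bound [7], there is $v_0(t)$ with $Cy+Dv_0+b\ge0$ and $|v_0|\lesssim1$, independently of $K$. The inequality $\varrho\cdot(v_0-u)\ge0$ gives $u\cdot M_{uu}u\lesssim1+|u|$. With (H1) this yields $|u|\lesssim1$.

For large $K$ we therefore have $\varrho=0$, and $u$ solves the original penalized problem. The Jacobian $M_{uu}+D^\top\operatorname{diag}(\varepsilon/s_i^2)D$ is positive definite. So $u$ is an analytic function of $(t,y,p)$, and $(y,p)$ solves an analytic differential equation. Finally, two minimizers share $s$ and $Mz$, so they coincide by (H1) and Gronwall's lemma. ∎

We next record some identities. Put
$$[d,X]=c\cdot z+a\cdot p-b\cdot\lambda,\qquad \mathfrak M(z,z^*)=\int z\cdot Mz^*+y(T)\cdot M_Ty^*(T).$$
For pairs $X,X^*$ with data $d,d^*$, the equations give

$$
\lambda^*\cdot s=(p^*\cdot y)'+z\cdot Mz^*+c^*\cdot z-a\cdot p^*+b\cdot\lambda^* .
$$

Consequently

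$$
\lambda^*\cdot s-\lambda\cdot s^*=(p^*\cdot y-p\cdot y^*)'+[d^*,X]-[d,X^*],\tag{5}
$$

$$
\int\lambda^*\cdot s=\mathfrak M(z,z^*)+\langle d^*,X\rangle_1-\langle d,X^*\rangle_2 .\tag{6}
$$

Applying (6) to the difference $\Delta X=X-X^*$ and itself, we get

$$
\int(\lambda\cdot s^*+\lambda^*\cdot s)+\mathfrak M(\Delta z,\Delta z)
=\int(\lambda\cdot s+\lambda^*\cdot s^*)-\langle\Delta d,\Delta X\rangle_1+\langle\Delta d,\Delta X\rangle_2 .\tag{7}
$$

Each term on the left is nonnegative when the slacks and multipliers are. For a smooth pair, the Hamiltonian $H(X)=\frac12z\cdot Mz+c\cdot z+p\cdot\dot y$ satisfies

$$
H(X)'=[\dot d,X]+\lambda\cdot\dot s .\tag{8}
$$

By (6) and lower semicontinuity, every weak-$*$ limit of $X_\varepsilon$ is a solution. Fix a solution $X_0$ and write $\delta=X_\varepsilon-X_0$, with components $\delta y,\delta u$, and so on. Identity (7) becomes

$$
\int(\lambda_0\cdot s_\varepsilon+\lambda_\varepsilon\cdot s_0)+\mathfrak M(\delta z,\delta z)=rT\varepsilon .\tag{9}
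$$

Let $\Lambda_\varepsilon=\sum_i\log s_{\varepsilon,i}$, and let $\lambda^{\rm ac}$ denote the density of the absolutely continuous part of $\lambda$.

**Lemma 4.** *If $s_{0,i}+\lambda^{\rm ac}_{0,i}>0$ a.e. for every $i$, then $\|\Lambda_\varepsilon+\sigma|\log\varepsilon|\|_{L^1}=o(\log\varepsilon)$. If the logarithms of these functions are integrable, this norm is $O(1)$.*

**Proof.** Fix $i$. For $\varepsilon\ge0$, let $f_\varepsilon=s_{\varepsilon,i}$ where $s_{0,i}>0$, and $f_\varepsilon=\lambda^{\rm ac}_{\varepsilon,i}$ elsewhere. The $i$th contribution to $\Lambda_\varepsilon+\sigma|\log\varepsilon|$ is $\pm\log f_\varepsilon$. Lemma 3 and (9) bound $\int f_\varepsilon$ and $\int f_0/f_\varepsilon$. Moreover,

$$
|\log f_\varepsilon|\le f_\varepsilon+f_0/f_\varepsilon+\log^+(1/f_0),\qquad
|\log f_\varepsilon|\le|\log\varepsilon|+s_{\varepsilon,i}+\lambda_{\varepsilon,i}.
$$

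The first inequality proves the second assertion. For the first assertion, use the first inequality where $f_0\ge\eta$ and the second elsewhere, and then let $\eta\to0$. ∎

A *mode* is a set $\mathcal I\subset\{1,\dots,r\}$. It splits $(s,\lambda)$ into two vectors $g$ and $k$:

$$
(g_i,k_i)=(s_i,\lambda_i)\ \ (i\in\mathcal I),\qquad (g_i,k_i)=(\lambda_i,-s_i)\ \ (i\notin\mathcal I).
$$

On an arc, $g=0$ for some mode. Adding $g=0$ to the four equations of a pair, without boundary conditions, gives a square system with constant coefficients. The mode is *determined* if the determinant of this system is a nonzero polynomial.

More generally, add any set of equations of the form $s_i=0$ or $\lambda_i=0$. The resulting system can be written $(EX)'=FX+f$. Here $EX$ consists of $y$, $p$ and zeros, and $f$ consists of the components of $a,b,c$ (up to sign) and zeros.

Whenever the rows of $\zeta E-F$ are dependent over $\mathbb R(\zeta)$, fix a polynomial row $\ell(\zeta)\ne0$ that annihilates them. The added rows are independent, so $\ell(\partial)f$ is a nonzero differential operator applied to $(a,b,c)$. We call the data *nonresonant* if none of these finitely many functions vanishes identically. Each operator is nonzero on some monomial, so almost all data are nonresonant.

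**Lemma 5.** *For nonresonant data, every solution satisfies $s_i+\lambda_i^{\rm ac}>0$ a.e., and every arc has a determined mode.*

**Proof.** Otherwise a system with dependent rows holds pointwise on a set $Z$ of positive measure, with $\lambda^{\rm ac}$ in place of $\lambda$. Write $\ell=\sum_{j=0}^J\ell_j\zeta^j$, and put $\varphi_j=\ell_jEX$ and $\varphi_{-1}=0$. These functions have bounded variation, and $\varphi_J=0$. Almost everywhere on $Z$ they satisfy $\varphi_j'=\varphi_{j-1}+\ell_jf$.

Two functions of bounded variation that agree a.e. on $Z$ have equal derivatives a.e. on $Z$. Descending from $j=J$ gives $\ell(\partial)f=0$ a.e. on $Z$. By analyticity this contradicts nonresonance. ∎

**Proof of Theorem 2.** Convexity gives $0\le J(u_\varepsilon)-V\le rT\varepsilon$. Since $V_\varepsilon=J(u_\varepsilon)-\varepsilon\int\Lambda_\varepsilon$, Lemmas 4 and 5 give (4). In particular, $\kappa$ does not depend on the solution chosen.

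The resonant $q$ lie in finitely many proper affine subspaces. The quotients $(V_\varepsilon-V)/(\varepsilon|\log\varepsilon|)$ are locally bounded on $U$, so they converge to $\kappa$ in $L^1_{\rm loc}$.

For every $\varepsilon\ge0$, the value is concave in $q_j$ if $\gamma^j$ acts on the cost, and convex if it acts on the constraints. In these two cases $\langle\gamma^j,X_\varepsilon\rangle$ is respectively a supergradient and a subgradient. It is therefore the distributional derivative of the value, and the result follows. ∎

## 3 A general reciprocity theorem

In this section the number of arcs is unrestricted.

We say that $X_0$ is *stable in the direction $\gamma$, with velocity $\theta$*, if $\theta$ is Lipschitz, $\theta(0)=\theta(T)=0$, and the following holds. For small $|h|$ there are a solution $X_h$ for the data $d+h\gamma$ and an increasing bi-Lipschitz map $\phi_h$ of $[0,T]$ onto itself such that:

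1. $\phi_h'=1+h\theta'+o(h)$ uniformly;
2. the pullbacks by $\phi_h$ of the measures $s_h\,dt$ and $\lambda_h$ lie between $1-O(|h|)$ and $1+O(|h|)$ times $s_0\,dt$ and $\lambda_0$, respectively;
3. $\langle\gamma,X_h-X_0\rangle_j\to0$ for $j=1,2$.

The subscript $h$ always refers to these unpenalized solutions. The derivative of $\kappa$ along them is $\int\theta'\sigma$.

**Theorem 6.** *Suppose that $X_0$ is the only solution, that every $\log(s_{0,i}+\lambda_{0,i}^{\rm ac})$ is integrable, and that $X_0$ is stable in the direction $\gamma$ with velocity $\theta$. Then*

$$
\langle\gamma,\delta\rangle=\varepsilon|\log\varepsilon|\int\theta'\sigma+\int\theta'\,\delta p\cdot\delta\dot y+O(\varepsilon).\tag{10}
$$

**Proof.** The pair $\delta$ has zero data. By (6),
$$\int(\lambda_h\cdot\delta s-\delta\lambda\cdot s_h)=\langle d+h\gamma,\delta\rangle .$$
By (7) and condition 3, both $\int\lambda_h\cdot s_0$ and $\int\lambda_0\cdot s_h$ are $o(h)$. Subtracting the identity at $h=0$, we obtain

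$$
h\langle\gamma,\delta\rangle=\int(\lambda_h-\lambda_0)\cdot s_\varepsilon-\int\lambda_\varepsilon\cdot(s_h-s_0)+o(h).
$$

Change variables by $\phi_h$. By (9), the factors in condition 2 contribute $O(|h|\varepsilon)$. Dividing by $h$ and letting $h\to0$ at fixed $\varepsilon$ gives

$$
\langle\gamma,\delta\rangle=\int\theta\,(\lambda_0\cdot\dot s_\varepsilon-s_0\cdot\dot\lambda_\varepsilon)+O(\varepsilon).\tag{11}
$$

We now show that the expression in parentheses is an exact derivative. By (8), $H(X_\varepsilon)'=[\dot d,X_\varepsilon]+\varepsilon\Lambda_\varepsilon'$. Uniqueness gives $X_\varepsilon\to X_0$ weakly-$*$. In addition, $M\delta z\to0$ in $L^2$ by (9), $\delta p\to0$ in $L^1$ by its bounded variation, and $\varepsilon\Lambda_\varepsilon\to0$ in $L^1$. Passing to the limit gives $H(X_0)'=[\dot d,X_0]$, and hence

$$
\big(H(X_\varepsilon)-H(X_0)\big)'=[\dot d,\delta]+\varepsilon\Lambda_\varepsilon'.\tag{12}
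$$

Apply (5) to $X=\delta$ and $X^*=\dot X_\varepsilon$. Since $\lambda_\varepsilon\cdot\dot s_\varepsilon=-\dot\lambda_\varepsilon\cdot s_\varepsilon=\varepsilon\Lambda'_\varepsilon$, this yields

$$
\lambda_0\cdot\dot s_\varepsilon-s_0\cdot\dot\lambda_\varepsilon-2\varepsilon\Lambda_\varepsilon'
=(\dot p_\varepsilon\cdot\delta y-\delta p\cdot\dot y_\varepsilon)'+[\dot d,\delta].
$$

Expanding $H$ at $X_\varepsilon$ and using (2), we also have

$$
\dot p_\varepsilon\cdot\delta y-\delta p\cdot\dot y_\varepsilon=H(X_0)-H(X_\varepsilon)+r\varepsilon-R,
$$

where $R:=\lambda_\varepsilon\cdot s_0+\frac12\delta z\cdot M\delta z+\delta p\cdot\delta\dot y$. Together with (12), these relations give

$$
\lambda_0\cdot\dot s_\varepsilon-s_0\cdot\dot\lambda_\varepsilon=(\varepsilon\Lambda_\varepsilon-R)' .\tag{13}
$$

Insert (13) into (11) and integrate by parts. The first two terms of $R$ are $O(\varepsilon)$ in $L^1$ by (9), and Lemma 4 evaluates $\int\theta'\Lambda_\varepsilon$. This proves (10). ∎

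## 4 Solutions with finitely many arcs

### 4.1 The quadratic term

Fix a determined mode. Its determinant $q$ gives a relation $q(\partial)\delta=Q(\partial)g$, with $Q$ a polynomial matrix, for every solution $\delta$ of the homogeneous equations. Those with $g=0$ form a finite-dimensional space of exponential polynomials.

If $g$ vanishes for negative times, there is a unique causal response, and its component $k$ is $G(\partial)g$ for a rational matrix $G$. All rational matrices below act causally. Write $G^\sim(\zeta)=G(-\zeta)^\top$. Applying (5) to exponential solutions shows that $G^\sim=G$.

By (8), the quadratic form

$$
\mathcal H(\delta):=\tfrac12\delta z\cdot M\delta z+\delta p\cdot\delta\dot y-\sum_{i\notin\mathcal I}\delta\lambda_i\,\delta s_i
$$

satisfies $\mathcal H(\delta)'=k\cdot\dot g$. Since $G$ may differentiate $g$ many times, a small $g$ does not directly make $\mathcal H$ small. The next lemma shows that $L^1$ bounds on $g$ and $k$, together with a weak bound on $\delta$, are enough.

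**Lemma 7.** *Fix a determined mode, an interval $I=[0,L]$ and an integer $N$. Let $\delta$ be a smooth solution of the homogeneous equations on $I$. Suppose that $\|g\|_{L^1}\le\alpha\le\beta$, that $\|k\|_{L^1}\le\beta$, and that $|\int\delta\cdot\psi|\le\mu\|\psi\|_{C^N}$ for $\psi\in C_c^\infty(0,L)$. Then*

$$
|\mathcal H(\delta)|\lesssim\alpha\beta+\mu^2
$$

*on a subset of $I$ of measure at least $L/4$. The constant does not depend on $\delta,\alpha,\beta,\mu$.*

**Proof.** *Step 1: a normal form.* We claim that

$$
G=W^\sim PW+G_0,\qquad P=\operatorname{diag}(P_1,\dots,P_J,0).\tag{14}
$$

Here $W$, $W^{-1}$ and $G_0=G_0^\sim$ are proper, that is, bounded at infinity. Each $P_j=P_j^\sim$ is polynomial of degree $n_j\ge1$, with invertible leading coefficient.

The proof is symmetric Gaussian elimination. If $G$ is proper there is nothing to prove. Otherwise its leading coefficient is symmetric or skew. After an orthogonal change of basis, this coefficient is block diagonal, with an invertible first block and a zero second block. Then $G_{11}^{-1}G_{12}$ is proper, and

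$$
G=Y^\sim\operatorname{diag}\big(G_{11},\,G_{22}-G_{21}G_{11}^{-1}G_{12}\big)Y,\qquad
Y=\begin{pmatrix}\mathrm{Id}&G_{11}^{-1}G_{12}\\0&\mathrm{Id}\end{pmatrix}.
$$

Take for $P_1$ the polynomial part of $G_{11}$, and apply induction to the Schur complement. This proves (14).

*Step 2: intermediate derivatives.* Proper matrices are bounded on $L^1(I)$. Thus $x:=W(\partial)g$ satisfies $\|x\|_{L^1}\lesssim\alpha$. Clearing denominators in (14) shows that

$$
P(\partial)x-W^\sim(\partial)^{-1}\big(k-G_0(\partial)g\big)
$$

is annihilated on $I$ by a fixed scalar differential operator. It therefore lies in a fixed finite-dimensional space. It is $O(\beta)$ against fixed test functions, and so also in $L^1$.

Hence $\|P(\partial)x\|_{L^1}\lesssim\beta$. The Gagliardo–Nirenberg inequality, applied to each block $x_j$, gives

$$
\|x_j^{(l)}\|_{L^1}\lesssim\alpha^{1-l/n_j}\beta^{l/n_j},\qquad 0\le l\le n_j.\tag{15}
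$$

*Step 3: a causal solution.* Take a smooth $\chi$ that vanishes near $0$ and equals $1$ on $[L/2,L]$. Put $x^1=\chi x$ and $g^1=W(\partial)^{-1}x^1$, and let $\delta^1$ be the causal response to $g^1$. Then $x^1$ satisfies (15), $\|g^1\|_{L^1}\lesssim\alpha$ and $\|k^1\|_{L^1}\lesssim\beta$.

On $[L/2,L]$, the difference $g-g^1=W(\partial)^{-1}((1-\chi)x)$ lies in a fixed finite-dimensional space of exponential polynomials. So does $\delta^2:=\delta-\delta^1$, which we extend analytically to $I$. Testing on $(L/2,L)$ shows that, in $C^1(I)$,

$$
\delta^2=O(\mu+\alpha),\qquad g^2=O(\alpha),\qquad k^2=O(\beta).
$$

The function $\mathcal H(\delta^1+\delta^2)-\mathcal H(\delta^2)$ vanishes near $0$. Its derivative is $k^1\cdot\dot g^1+k^1\cdot\dot g^2+k^2\cdot\dot g^1$. Integrating the last term by parts, we get for $t\ge L/2$

$$
|\mathcal H(\delta)(t)|\lesssim\Big|\int_0^tk^1\cdot\dot g^1\Big|+\beta|g^1(t)|+\alpha\beta+\mu^2.\tag{16}
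$$

*Step 4: the remaining integral.* For a proper matrix $Y$, and smooth $f_1,f_2$ vanishing near $0$, we have

$$
\Big|\int_0^t\big(Y(\partial)\dot f_1\cdot f_2-\dot f_1\cdot Y^\sim(\partial)f_2\big)\Big|
\lesssim\big(|f_1(t)|+\|f_1\|_{L^1}\big)\|f_2\|_{L^1}.\tag{17}
$$

To see this, write $Y=D_0+C_0(\zeta-A_0)^{-1}B_0$. Solve $\dot\xi_1=A_0\xi_1+B_0f_1$ and $-\dot\xi_2=A_0^\top\xi_2+C_0^\top f_2$ with zero initial values. The integrand in (17) is then $-(\dot\xi_1\cdot\xi_2)'$.

Use (14), and apply (17) with $Y=W$ and with $Y=G_0$. This gives

$$
\int_0^tk^1\cdot\dot g^1=\int_0^t\dot x^1\cdot P(\partial)x^1+\tfrac12\big(g^1\cdot G_0(\partial)g^1\big)(t)+O\big((|g^1(t)|+\alpha)\beta\big).
$$

Because $P_j^\sim=P_j$, the integral on the right is a sum of boundary terms. Each is bilinear in $(x_j^1)^{(l)}(t)$ and $(x_j^1)^{(l')}(t)$, for a single block $j$, with $l+l'\le n_j$.

By Chebyshev's inequality, there is a subset of $[L/2,L]$ of measure at least $L/4$ on which each of the finitely many functions involved is at most a constant times its $L^1$ norm. On that set, (15) bounds every boundary term by a multiple of $\alpha\beta$. We conclude with (16). ∎

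### 4.2 Regular solutions

Consider a solution with junction times $0=\tau_0<\dots<\tau_K=T$ that satisfies the following condition.

**(R1)** Each arc $(\tau_{j-1},\tau_j)$ has a determined mode, and no component of $k$ vanishes in it.

On each arc such a solution is the restriction of a function analytic near $[0,T]$. Its *type* records the modes, the orders of vanishing of the components of $k$ at both ends of each arc, and which components of $\lambda$ have an atom at each $\tau_j$.

We call the solution *regular* if it also satisfies:

**(R2)** For every polynomial $\gamma$ and small $|h|$, the data $d+h\gamma$ have a solution $X_h$ of the same type, equal to $X_0$ at $h=0$. Its junction times, atoms and analytic pieces depend analytically on $h$.

Persistence properties of this kind are the subject of sensitivity analysis by shooting methods; see [4, 8].

**Theorem 8.** *Under (H1) and (H2), the conclusions of Theorem 1 hold for every regular solution.*

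**Proof.** *Step 1: uniqueness and a first estimate.* Let $\gamma$ be pure and polynomial. Apply (7) to $X_\varepsilon$ and $X_h$, for both signs of $h$. Since $\langle\gamma,X_h-X_0\rangle=O(h)$, we get

$$
|h|\,|\langle\gamma,\delta\rangle|\le rT\varepsilon+O(h^2).
$$

Thus $\langle\gamma,\delta\rangle=O(\sqrt\varepsilon)$. If $X_\varepsilon$ is replaced by any solution $X^*$, the same argument gives $\langle\gamma,X^*-X_0\rangle=0$. Polynomial moments determine a pair, so $X^*=X_0$.

*Step 2: reduction to finitely many moments.* Let $q$ be the product of the determinants of the modes. On the $j$th arc, $q(\partial)\delta=Q_j(\partial)g$, where $g$ is the corresponding part of $\delta$.

Let $\varphi$ vanish to a sufficiently high fixed order at every junction time. Then $|Q_j(-\partial)^\top\varphi|$ is bounded on the $j$th arc by a multiple of each $|k_{0,i}|$. Also, $q(-\partial)\varphi$ annihilates the atoms. By (9), $\sum_i\int|k_{0,i}|\,g_i\le rT\varepsilon$ on each arc. Integrating by parts on each arc therefore gives, for large $N$,

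$$
|\langle q(-\partial)\varphi,\delta\rangle|\lesssim\varepsilon\,\|q(-\partial)\varphi\|_{C^N}.\tag{18}
$$

The data $q(-\partial)\varphi$, taken with $y^0=e=0$, form a closed subspace $\mathcal T$ of finite codimension in the $C^N$ data. Since polynomials are dense, $\mathcal T$ has a finite-dimensional complement $\mathcal P$ made of polynomial data. Step 1 and (18) give

$$
\|\delta\|_{-N}=O(\sqrt\varepsilon).\tag{19}
$$

*Step 3: the quadratic term.* Let $\theta$ be smooth, constant near every junction time, and zero near $0$ and $T$. We claim that

$$
\int\theta'\,\delta p\cdot\delta\dot y=O(\varepsilon).\tag{20}
$$

Choose compact intervals $I_j$, one inside each arc, that cover the support of $\theta'$. On $I_j$, Lemma 7 applies with $\alpha=O(\varepsilon)$ by (9), $\beta=O(1)$ by Lemma 3, and $\mu=O(\sqrt\varepsilon)$ by (19). It gives a set $E_j\subset I_j$, with $|E_j|\ge|I_j|/4$, on which $\mathcal H(\delta)=O(\varepsilon)$. By (9), $R-\mathcal H(\delta)$ is $O(\varepsilon)$ in $L^1(I_j)$. Hence $\int_{E_j}|R|=O(\varepsilon)$.

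Define $\tilde\theta$ by $\tilde\theta(0)=0$ and
$$\tilde\theta'=\sum_j\Big(\int_{I_j}\theta'\Big)\frac{1_{E_j}}{|E_j|}.$$
Then $\int\tilde\theta'R=O(\varepsilon)$. The function $\psi=\theta-\tilde\theta$ is supported in $\bigcup_jI_j$ and is Lipschitz uniformly in $\varepsilon$. By (13),

$$
\int\psi'(R-\varepsilon\Lambda_\varepsilon)=\int\big((\psi s_0)'\cdot\lambda_\varepsilon-(\psi\lambda_0)'\cdot s_\varepsilon\big).
$$

On $I_j$, each component of $(s_0,\lambda_0)$ is either zero, or smooth and positive. The right side is therefore $O(\varepsilon)$ by (9). Also $\int\psi'\sigma=0$, so $\int\psi'\Lambda_\varepsilon=O(1)$ by Lemma 4. Thus $\int\theta'R=O(\varepsilon)$, which proves (20).

*Step 4: the expansion.* For a polynomial $\gamma$, put
$$\phi_h(t)=t+\sum_{0<j<K}(\tau_j(h)-\tau_j)\,\chi_j(t),$$
where the $\chi_j$ are smooth bumps with disjoint supports in $(0,T)$ and $\chi_j=1$ near $\tau_j$. Near each junction, $\phi_h$ is a translation.

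The orders of vanishing do not depend on $h$. The ratios of the nonzero components of $(s_h,\lambda_h)\circ\phi_h$ to those of $(s_0,\lambda_0)$ are therefore $1+O(h)$, uniformly on each arc. The same holds for the atoms. So $X_0$ is stable, with a velocity $\theta$ of the kind used in Step 3. The logarithms in Theorem 6 are integrable because all zeros have finite order. Theorem 6 and (20) give

$$
\langle\gamma,\delta\rangle=\varepsilon|\log\varepsilon|\,\frac{d}{dh}\Big|_{h=0}\kappa(d+h\gamma)+O(\varepsilon).\tag{21}
$$

Define $v$ to be zero on $\mathcal T$ and equal to this derivative on a basis of $\mathcal P$. Relations (18) and (21) prove (3).

*Step 5: when the logarithm is present.* If $\sigma$ is constant, then $\int\theta'\sigma=0$ for every velocity, so $v=0$.

Otherwise choose $\theta$ as in Step 3 with $\int\theta'\sigma\ne0$. On the support of $\theta'$, expanding $H$ at $X_0$ gives

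$$
H(X_\varepsilon)-H(X_0)=\dot y_0\cdot\delta p-\dot p_0\cdot\delta y+\lambda_0\cdot s_\varepsilon+\tfrac12\delta z\cdot M\delta z+\delta p\cdot\delta\dot y .
$$

Test (12) with $\theta$, and use (9), (20) and Lemma 4. We obtain

$$
\int\theta'(\dot y_0\cdot\delta p-\dot p_0\cdot\delta y)+\int\theta\,[\dot d,\delta]=-\varepsilon|\log\varepsilon|\int\theta'\sigma+O(\varepsilon).
$$

The left side is the pairing of $\delta$ with fixed smooth data. Hence $v\ne0$. ∎

### 4.3 Regularity is generic

We use a standard consequence of definable choice and analytic cell decomposition [6]. Let $S\subset\mathbb R^J\times\mathbb R^l$ be globally subanalytic. Then, outside a null set, every point of its projection to $\mathbb R^J$ has a neighborhood on which $S$ admits an analytic section.

**Proof of Theorem 1.** We may assume that the data are nonresonant. By Lemma 5, a solution with finitely many arcs has determined modes, and no component of $k$ vanishes identically on an arc. Subdivide at the zeros of $k$. Remove any interior subdivision point that carries no change of mode, no atom and no zero. The solution then satisfies (R1), and it determines its junction times.

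There are countably many types. Fix one of them and an integer $J$, and freeze $\omega_j$ for $j>J$. On each arc, a solution of this type is the sum of a particular analytic solution, affine in $(\omega_1,\dots,\omega_J)$, and a combination of finitely many exponential polynomials. It is thus described by finitely many real numbers: the junction times, these coefficients, and the atoms $\nu_j$.

The conditions on these numbers are:

- the boundary conditions and the continuity of $y$;
- the relations $p(\tau_j^+)-p(\tau_j^-)=C^\top\nu_j$, $D^\top\nu_j=0$ and $\nu_j\cdot(Cy+b)(\tau_j)=0$;
- the signs, supports and orders of vanishing prescribed by the type.

These are first-order conditions built from polynomials and from analytic functions restricted to $[0,T]$. They define a globally subanalytic set. Hence, for almost every $(\omega_1,\dots,\omega_J)$, if a solution of this type exists, then some solution $X^{(J)}$ of this type lies on an analytic family over these $J$ parameters.

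Both properties define projections of Borel sets, since an analytic family is described by its Taylor coefficients. They are therefore measurable in $\omega$. By Fubini's theorem, for almost all $\omega$ the implication holds for all $J$ and all types at once.

For such $\omega$, Step 1 of the preceding proof, applied to $X^{(J)}$, shows that all solutions have the same pairings with $\gamma_1,\dots,\gamma_J$. As $J$ is arbitrary, the solution is unique, and $X^{(J)}=X_0$ for every $J$. So (R2) holds and Theorem 8 applies. ∎

## 5 Model examples

**A control constraint.** The example of [2] minimizes $\frac12\int_0^1(u-2t)^2dt+\frac12y(1)^2$, with $\dot y=u\ge0$ and $y^0=\frac34$. Its costate is constant and solves $p=y^0+\int_0^1[2t-p]_+\,dt$. Here $p=1$ and $\kappa=p/2$.

The solution is regular by the implicit function theorem, and $\partial p/\partial y^0=2/3$. Theorem 8 gives
$$p_\varepsilon=1+\tfrac13\varepsilon|\log\varepsilon|+O(\varepsilon),$$
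in agreement with [2, Proposition 3]. Perturbing the linear cost of $u$ shows that the control component of $v$ is $\frac12\delta_{1/2}-\frac13 1_{(1/2,1)}$, where $\delta_{1/2}$ is the Dirac mass. So even here, (3) cannot hold in $L^1$.

**A second-order state constraint.** Minimize $\int_0^T(\frac12u^2+y_1)\,dt$, with $\dot y_1=y_2$, $\dot y_2=u$, $y_1\ge0$ and $y^0=(Y,0)$. Suppose that $0<\tau:=(72Y)^{1/4}<T$.

The unique solution has $y_1=(\tau-t)^3(\tau+3t)/72$ before $\tau$, and $y_1=0$ afterwards. The multiplier has an atom $\tau/3$ at $\tau$ and density $1$ on $(\tau,T)$. These formulas show that the solution is stable under changes of $Y$, with a smooth velocity supported in $(0,T)$.

We have $p_2=-u$, $p_1=\dot u$, and $\|\delta u\|_{L^2}=O(\sqrt\varepsilon)$ by (9). Therefore

$$
\int\theta'\,\delta p\cdot\delta\dot y=-\int\delta u\,\big((\theta'\delta y_2)'+\theta'\delta u\big)=O(\varepsilon).
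$$

Since $\kappa=T-\tau$, Theorem 6 gives

$$
p_{\varepsilon,1}(0)=p_{0,1}(0)-18\tau^{-3}\,\varepsilon|\log\varepsilon|+O(\varepsilon).
$$

**Fuller's problem.** Minimize $\frac12\int_0^Ty_1^2\,dt$, with $\dot y_1=y_2$, $\dot y_2=u$ and $1\pm u\ge0$.

We use the classical infinite-horizon synthesis [13, Chapter 2]. There is a constant $\xi\approx0.4446$ such that $u=-1$ where $y_1>-\xi y_2|y_2|$, and $u=1$ where the opposite inequality holds. Away from the origin, $p_2$ vanishes only on the switching curve, and has simple zeros there. Each trajectory reaches the origin, with zero costate, after infinitely many switchings.

Suppose that $y_1^0>-\xi y_2^0|y_2^0|$; the other side is symmetric. Put

$$
w=\Big(\frac{2y_1^0+(y_2^0)^2}{1+2\xi}\Big)^{1/2},\qquad
\rho=\Big(\frac{1-2\xi}{1+2\xi}\Big)^{1/2}.
$$

Integration of the arcs shows that the first switching occurs at $\tau_1=y_2^0+w$. The origin is reached at $\tau_\infty=y_2^0+2w/(1-\rho)$.

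**Proposition 9.** *For such $y^0$ and for $T>\tau_\infty$,*

$$
p_\varepsilon(0)=p_0(0)+\varepsilon|\log\varepsilon|\,\nabla_{y^0}\tau_\infty+O(\varepsilon).
$$

**Proof.** The trajectory above, extended by zero, is the unique solution, and $\kappa=\tau_\infty$. Its two multipliers are the positive and negative parts of $p_2$. On $[\tau_1,\tau_\infty]$ it is a rescaled copy of one fixed self-similar trajectory, and $p_2$ scales as $w^4$. In particular, $\log|p_2|$ is integrable on $(0,\tau_\infty)$.

Perturb $y^0$, and choose a smooth $\phi_h$ that is the identity near $0$ and $T$. On a neighborhood of $[\tau_1,\tau_\infty]$, take it to be the affine map that sends this interval onto the perturbed one. On $[\tau_1,T]$ we then have $u_h\circ\phi_h=u_0$ and $p_{h,2}\circ\phi_h=(w_h/w)^4p_{0,2}$. On $[0,\tau_1]$, the function $p_2$ is a polynomial whose only zero is the simple one at $\tau_1$, and it depends smoothly on $y^0$. So the solution is stable, with a smooth velocity.

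By (9), $\|\delta y_1\|_{L^2}=O(\sqrt\varepsilon)$. The adjoint equation gives the same bound for $\delta p_1$ in $H^1$ and for $\delta p_2$ in $H^2$. Hence

$$
\int\theta'\,\delta p\cdot\delta\dot y=\int\delta y_1\big((\theta'\delta p_2)''-(\theta'\delta p_1)'\big)=O(\varepsilon),
$$

and Theorem 6 applies. ∎

## 6 Concluding remarks

For a regular solution, the logarithm records only changes in the number of active constraints. Touch points, and switchings that exchange one active constraint for another, do not produce it in the norm of (3). The expansion also gives
$$\|2X_{\varepsilon/2}-X_\varepsilon-X_0\|_{-N}=O(\varepsilon).$$
One linear extrapolation along the path therefore removes the logarithm, without locating any junction.

We have not proved the pointwise expansion for general chattering solutions. Theorem 2 identifies the leading term on average over the data. Theorem 6 gives sufficient conditions for the pointwise statement, chiefly stability and a bound on one quadratic term. Whether these hold for almost all data remains open, as does the extension to time-dependent matrices and nonlinear dynamics. Chattering at state constraints of order three, as in [11], is a natural next case.
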